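# Gaussian Fluctuations of Discrete Schrödinger Bridges on Convex Bodies, down to Zero Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the integral of a test function against the discrete Schrödinger bridge, the Gibbs mixture of all matchings between two clouds of $n$ points. Let one cloud be sampled from a density bounded above and below on a convex body, and let the other be fixed. For uniformly twisted $C^2$ costs and Lipschitz test functions, we show that the integral is within $O(n^{-1/2})$ of its mean, in every dimension and uniformly in the temperature. For the quadratic cost, $C^1$ test functions, and samples from two such densities that are continuous almost everywhere, we prove a central limit theorem around the mean along every sequence of temperatures tending to zero. Temperature zero is allowed, so the theorem covers the unregularized empirical optimal transport plan. For smooth data in dimension at most three and low enough temperatures, the mean can be replaced by the population value. We apply the results to two-sample rank statistics.

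## 1 Introduction

Schrödinger's lazy gas experiment [27] starts from two photographs of $n$ identical Brownian particles. The photographs do not show which particle went where. Given both, the unknown matching follows a Gibbs law on permutations whose temperature $\epsilon$ is the diffusivity. Averaging the matchings under this law gives a coupling of the two empirical distributions, which appears in [25] and which Harchaoui, Liu and Pal [20, 21] call the discrete Schrödinger bridge. At $\epsilon=0$ it is the empirical optimal transport plan.

For independent samples and fixed $\epsilon>0$, those authors prove that the integral $T_n(\eta)$ of a test function against this coupling is a linear statistic up to $o_p(n^{-1/2})$, and hence asymptotically normal. The Sinkhorn plan behaves in the same way [17]. These results rely on the limiting bridge having a density with respect to the product of its marginals. That density is lost as $\epsilon\to0$. Once $\sqrt\epsilon$ falls below the spacing $n^{-1/d}$ of the sample, the problem becomes combinatorial, and estimating each displacement separately cannot give an accuracy better than $n^{-1/d}$.

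At zero temperature, limit laws are known for the optimal cost; see [11], and [13, 14] for a uniform sample matched to Lebesgue measure on the torus. For the plan itself, they are known when one marginal has finite support [26], for kernel-smoothed estimators on the torus [23], and for uniform points matched to Lebesgue measure in dimensions two and three [16]. To our knowledge, neither the rate $n^{-1/2}$ nor a limit law was available for the plan between two samples from general densities in arbitrary dimension. The known linearization of the population problem also requires smooth data [18].

In this work, we show that the first order chaos decomposition of [20] survives at vanishing temperature, with no threshold on the speed. Theorem 1 gives the rate $n^{-1/2}$ around the mean for a density bounded above and below on a convex body, arbitrary fixed targets, and twisted costs. Theorem 2 gives the Gaussian limit for the quadratic cost and two such densities, assumed only to be continuous almost everywhere. Theorem 3 controls the centering for smooth data. The proofs rest on a negative correlation inequality for the particles, which comes from the Alexandrov–Fenchel inequality for permanents and holds at every temperature.

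## 2 Background

**Monge couplings in continuum.** A convex body is a compact convex subset of $\mathbb R^d$ with nonempty interior. Unless stated otherwise, $C$ denotes a constant that depends only on the bodies and on the number $M\ge1$ in our assumptions.

**Assumption 1.** For $i=0,1$, $\rho_i$ is a probability density on a convex body $\Omega_i$. It is continuous almost everywhere, and $M^{-1}\le\rho_i\le M$ on $\Omega_i$.

Let $\Phi=\nabla\varphi$ be the Brenier map from $\rho_0$ to $\rho_1$, and let $\varphi^*$ be the conjugate potential on $\Omega_1$. We use the following known consequences of Assumption 1.

- Both potentials are strictly convex and $C^1$ up to the boundary, and $\Phi:\Omega_0\to\Omega_1$ is a homeomorphism with inverse $\nabla\varphi^*$ [5, 22].
- Both potentials are locally $W^{2,1}$ [9].
- Almost everywhere, $\Sigma:=\nabla^2\varphi$ is positive definite and $\Sigma^{-1}=\nabla^2\varphi^*\circ\Phi$ [24].

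Since the two gradients are bounded and monotone, $\Sigma$ and $\Sigma^{-1}$ are integrable on $\Omega_0$. The function
$$D(x,y):=\varphi(x)+\varphi^*(y)-x\cdot y$$
is Lipschitz and nonnegative on $\Omega_0\times\Omega_1$, and it vanishes exactly on the graph of $\Phi$.

**The Brascamp–Lieb inequality.** Let $\pi\propto e^{-U}dx$ be a probability measure on a convex body $K$, where $U\in C^2$ and $\nabla^2U\succ0$. For $u\in C^1$, the inequality [4, 2] states that
$$\mathrm{Var}_\pi(u)\le\int\nabla u^\top(\nabla^2U)^{-1}\nabla u\,d\pi. \tag{1}$$
It extends to continuous convex $U\in W^{2,1}$ with $\nabla^2U\succ0$ almost everywhere, and to $u\in W^{1,1}$. To see this, mollify both functions on a smaller body, and use the joint convexity of $(p,H)\mapsto p^\top H^{-1}p$ and Fatou's lemma.

Suppose $0\le\psi-L\le\tau$ on $K$, with $L$ affine, and let $u_K$ be the Lebesgue average of $u$. Taking $U=(\psi-L)/\tau$ gives
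$$\int_K(u-u_K)^2dx\le e\,\tau\int_K\nabla u^\top(\nabla^2\psi)^{-1}\nabla u\,dx. \tag{2}$$
Delalande and Mérigot [12] use (1) in a similar way to prove stability of transport maps. We write
$$\|u\|_\psi^2:=\int_{\Omega_0}\nabla u^\top(\nabla^2\psi)^{-1}\nabla u\,\rho_0\,dx .$$
With $K=\Omega_0$, inequality (2) yields
$$\mathrm{Var}_{\rho_0}(u)\le C\|u\|_\psi^2\qquad\text{whenever }|\nabla\psi|\le C. \tag{3}$$

**Influence functions.** Let $\mathcal W$ be the space of $u\in W^{1,1}(\Omega_0)$ with $\|u\|_\varphi<\infty$, taken modulo constants. It is a Hilbert space, because $\|\nabla u\|_{L^1}\le C\|u\|_\varphi$ by Cauchy–Schwarz. For $\eta\in C^1(\mathbb R^{2d})$, let $\eta_x$ and $\eta_y$ be its two partial gradients evaluated at $(x,\Phi(x))$. Define
$$f:=\operatorname*{arg\,min}_{u\in\mathcal W}\int(\nabla u-\eta_x)^\top\Sigma^{-1}(\nabla u-\eta_x)\,\rho_0\,dx,\qquad\int f\rho_0=0. \tag{4}$$
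Thus $f$ solves a linearized Monge–Ampère equation with a no-flux boundary condition. Define $g$ on $\Omega_1$ in the same way, with the two marginals exchanged. By (3), $f\in L^2(\rho_0)$ and $g\in L^2(\rho_1)$.

## 3 Discrete Schrödinger bridges

Let $n\ge2$, let $X_1,\dots,X_n$ be i.i.d. from $\rho_0$, and fix targets $y_1,\dots,y_n\in\mathbb R^d$. For $\epsilon>0$, set
$$F:=-\epsilon\log\sum_{\sigma\in\mathcal S_n}e^{-\sum_ic(X_i,y_{\sigma_i})/\epsilon},\qquad q_\epsilon(\sigma):=e^{(F-\sum_ic(X_i,y_{\sigma_i}))/\epsilon}.$$
Let $q_0=\lim_{\epsilon\downarrow0}q_\epsilon$, the uniform law on optimal permutations. We write $\langle\cdot\rangle$, $\mathrm{var}$ and $\mathrm{cov}$ for moments under $q_\epsilon$, and $\mathbb E$ and $\mathrm{Var}$ for moments over the data.

An *observable* is a bounded measurable function $w(x,y)$ on $\Omega_0\times\{y_1,\dots,y_n\}$. Put $w_i:=w(X_i,y_{\sigma_i})$. The integral of $w$ against the discrete Schrödinger bridge is
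$$T_n(w):=\frac1n\sum_{i=1}^n\langle w_i\rangle .$$
This section uses only the following assumption. Its conditions on the cost hold for $c(x,y)=\frac12|x-y|^2$ with any targets in a fixed bounded set.

**Assumption 2.** The density $\rho_0$ lives on a convex body $\Omega_0$, where $M^{-1}\le\rho_0\le M$. Each $c(\cdot,y_j)$ is $C^2$ near $\Omega_0$. For $x\in\Omega_0$ and all $j,k$,
$$|\nabla_xc(x,y_j)|\le M,\qquad\|\nabla_x^2c(x,y_j)\|\le M,\qquad|y_j-y_k|\le M|\nabla_xc(x,y_j)-\nabla_xc(x,y_k)|.$$

**Negative correlation.** Take $\epsilon>0$ for the rest of this section. Let $\mathbb E_m$ integrate out $X_1,\dots,X_m$ while the other points stay frozen, so that $\mathbb E_n=\mathbb E$. Define
$$\mathcal E_m(w):=\epsilon^{-1}\mathbb E_m\mathrm{var}(w_1),\qquad\mathcal G_m(w,w'):=-\epsilon^{-1}\mathbb E_m\mathrm{cov}(w_1,w_2')\quad(m\ge2).$$
The form $\mathcal G_m$ is symmetric and bilinear. In the next lemma, $w$ may depend on the frozen points. The first paragraph of the proof is an argument of Bapat [1].

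**Lemma 1.** *For $m\ge2$, we have $0\le(m-1)\mathcal G_m(w,w)\le\mathcal E_m(w)$. For $m\ge1$,*
$$\epsilon^{-1}\mathbb E_m\mathrm{var}\Big(\sum_{i\le m}w_i\Big)\le m\,\mathcal E_m(w). \tag{5}$$

*Proof.* Fix $X_3,\dots,X_n$. Let $Q(a,b)$ be the permanent of the matrix whose first two rows are $a,b$ and whose other entries are $e^{-c(X_i,y_j)/\epsilon}$. The Alexandrov–Fenchel inequality for permanents [28] states that $Q(a,b)^2\ge Q(a,a)Q(b,b)$ for positive $a$ and real $b$. Hence $Q$ is negative semidefinite on $\{b:Q(b,\mathbf 1)=0\}$. Projecting onto this subspace along $\mathbf 1$ shows that
$$\Gamma(a,b):=1-\frac{Q(a,b)\,Q(\mathbf 1,\mathbf 1)}{Q(a,\mathbf 1)\,Q(b,\mathbf 1)}$$
is a positive semidefinite kernel on positive vectors. Since $\Gamma(a,a)<1$, we have $|\Gamma|<1$. By the Schur product theorem, $-\log(1-\Gamma)=\sum_{k\ge1}\Gamma^k/k$ is also positive semidefinite. It differs from $-\log Q(a,b)$ by a function of $a$ plus a function of $b$.

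Now insert $a_j=e^{-c(x,y_j)/\epsilon+tw(x,y_j)}$ and $b_j=e^{-c(x',y_j)/\epsilon+t'w(x',y_j)}$, and apply $\partial_t\partial_{t'}$ at zero. This shows that $-\mathrm{cov}(w_1,w_2)$ is a bounded positive semidefinite kernel in $(X_1,X_2)=(x,x')$. Its integral against $\rho_0\otimes\rho_0$ is therefore nonnegative, so $\mathcal G_m(w,w)\ge0$. The other claims follow because the left side of (5) is nonnegative and equals $m\mathcal E_m(w)-m(m-1)\mathcal G_m(w,w)$. □

**Moving one particle.** For a bounded vector field $v$, define the observable $\partial_vc:=v(x)\cdot\nabla_xc(x,y)$. Differentiating the Gibbs weights gives
$$v(X_i)\cdot\nabla_{X_i}\langle B\rangle=\langle v(X_i)\cdot\nabla_{X_i}B\rangle-\epsilon^{-1}\mathrm{cov}\big(B,(\partial_vc)_i\big). \tag{6}$$
Let $u_m(x):=\mathbb E_m[F\mid X_1=x]$ and $\psi_m(x):=\frac{M+1}2|x|^2-u_m(x)$. Since $\nabla_{X_1}F=\langle(\nabla_xc)_1\rangle$, we have $|\nabla\psi_m|\le C$ and
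$$H_m(x):=\nabla^2\psi_m(x)\succeq I+\epsilon^{-1}\mathbb E_m\big[\mathrm{cov}\big((\nabla_xc)_1\big)\mid X_1=x\big].$$
The divergence theorem gives $\int_{\Omega_0}\mathrm{tr}\,H_m\le C$. If $w$ is $1$-Lipschitz in $y$, then $\mathrm{var}(w_1)\le M^2\,\mathrm{tr}\,\mathrm{cov}((\nabla_xc)_1)$ by Assumption 2. Therefore
$$\mathcal E_m(\partial_vc)\le\int v^\top H_mv\,\rho_0\le C\|v\|_\infty^2,\qquad\mathcal E_m(w)\le C\ \text{ if $w$ is $1$-Lipschitz in $y$}. \tag{7}$$
Neither bound depends on the temperature.

**Lemma 2.** *For every nonrandom observable $w$ and $1\le m\le n$,*
$$\mathrm{Var}\big(\mathbb E_m\langle w_1\rangle\big)\le\frac{C\,\mathcal E_n(w)}n\log\frac{en}m .$$

*Proof.* The sequence $\mathbb E_l\langle w_1\rangle$, $m\le l\le n$, is a reverse martingale. Its increment between $l-1$ and $l$ is $k(X_l)-\int k\rho_0$, where $k(x):=\mathbb E_l[\langle w_1\rangle\mid X_l=x]$. Take $v=H_l^{-1}\nabla k$. By (6), Cauchy–Schwarz for $\mathcal G_l$, Lemma 1 and (7),
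$$\|k\|_{\psi_l}^2=\int v\cdot\nabla k\,\rho_0=\mathcal G_l(w,\partial_vc)\le\Big(\frac{\mathcal G_l(w,w)}{l-1}\Big)^{1/2}\|k\|_{\psi_l}.$$
By (3), the increment has conditional variance at most $C\mathcal G_l(w,w)/(l-1)$. Moreover,
$$\mathbb E\,\mathcal G_l(w,w)=\mathcal G_n(w,w)\le\mathcal E_n(w)/(n-1).$$
Summing over $m<l\le n$ proves the claim. □

## 4 Asymptotic properties

We now state and prove the main results. Four auxiliary facts, Lemmas 3–6, are stated and proved in the Appendix.

The first theorem gives the rate $n^{-1/2}$. It also shows that resampling a small fraction of the data has a small effect on that scale.

**Theorem 1** (Concentration and stability)**.** *Under Assumption 2, let $\gamma:=1/(16d(d+1)^2)$. For all $\epsilon\ge0$, all $1$-Lipschitz $\eta$ on $\mathbb R^{2d}$, and all $1\le m\le n$,*
$$\mathbb E\,|T_n(\eta)-\mathbb E_mT_n(\eta)|\le\frac C{\sqrt n}\Big(\frac mn\Big)^\gamma .$$
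*In particular, $\mathbb E|T_n(\eta)-\mathbb ET_n(\eta)|\le Cn^{-1/2}$. The constant depends only on $\Omega_0$ and $M$.*

*Proof.* The case $\epsilon=0$ follows from the case $\epsilon>0$ by bounded convergence.

*Step 1.* Pass to a difference of free energies. Put $t:=(m/n)^\gamma$ and $s_0:=t/\sqrt n$. Mollification gives a $1$-Lipschitz function $\tilde\eta$ with
$$\|\tilde\eta-\eta\|_\infty\le Cs_0,\qquad s_0\|\nabla^2\tilde\eta\|\le1/(2M).$$
For $0\le s\le s_0$, the cost $c^s:=c+s\tilde\eta$ satisfies Assumption 2 with $2M$ in place of $M$. We mark its Gibbs quantities with a superscript $s$.

Let $S:=\sum_i\tilde\eta_i$. Then $\partial_sF^s=\langle S\rangle^s$ and $\partial_s^2F^s=-\epsilon^{-1}\mathrm{var}^s(S)$. By (5) and (7),
$$\epsilon^{-1}\mathbb E\,\mathrm{var}^s(S)\le Cn. \tag{8}$$
Hence $\Delta:=(F^{s_0}-F^0)/s_0$ satisfies
$$\mathbb E|\Delta-nT_n(\eta)|\le Cns_0=Ct\sqrt n. \tag{9}$$
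The martingale decomposition of $\Delta$ gives
$$\mathbb E(\Delta-\mathbb E_m\Delta)^2=\sum_{l=1}^m\mathbb E\,\mathrm{Var}_{\rho_0}(k_l),\qquad k_l:=\frac{u_l^{s_0}-u_l^0}{s_0}=\frac1{s_0}\int_0^{s_0}k_l^s\,ds, \tag{10}$$
where $k_l^s(x):=\mathbb E_l[\langle S\rangle^s\mid X_1=x]$.

For $0<\lambda\le1$, partition $\Omega_0$ into the Voronoi cells $V$ of a maximal $\lambda$-separated subset. Each cell has diameter at most $2\lambda$ and volume at least $\lambda^d/C$. Let $P_\lambda$ take Lebesgue averages over these cells. We bound the parts $k_l-P_\lambda k_l$ and $P_\lambda k_l$ separately.

*Step 2.* Bound the fine part. By (6) and symmetry in $X_1,\dots,X_l$,
$$\int v\cdot\nabla k_l^s\,\rho_0=\mathbb E_l\langle(v\cdot\nabla_x\tilde\eta)_1\rangle^s-\frac1{l\epsilon}\mathbb E_l\,\mathrm{cov}^s\Big(S,\sum_{i\le l}(\partial_vc^s)_i\Big).$$
By $H_l^s\succeq I$, Cauchy–Schwarz, (5) and (7), the right side is at most
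$$\Big(\int v^\top H_l^sv\,\rho_0\Big)^{1/2}\Big[1+\Big(\frac{\mathbb E_l\mathrm{var}^s(S)}{l\epsilon}\Big)^{1/2}\Big].$$
Choose $v=(H_l^s)^{-1}\nabla k_l^s$ and use (8) to obtain
$$\mathbb E\|k_l^s\|_{\psi_l^s}^2\le Cn/l. \tag{11}$$
Lemma 3 and Jensen's inequality in $s$ now give
$$\mathbb E\|k_l-P_\lambda k_l\|_{L^2}^2\le C\lambda^{1/(d+1)^2}\,n/l .$$

*Step 3.* Bound the coarse part. For a cell $V$, let $\ell_V(k):=\int_V(k-k_{\Omega_0})dx$. The $L^1$ Poincaré inequality gives $|\ell_V(k)|\le C\|\nabla k\|_{L^1}$. By Hahn–Banach, $\ell_V(k)=\int v\cdot\nabla k\,\rho_0$ for a nonrandom field $v$ with $|v|\le C$. Thus
$$\ell_V(u_l^s)=\mathbb E_l\langle(\partial_vc^s)_1\rangle^s .$$
Applying Lemma 2 and (7) at $s=0$ and at $s=s_0$ yields
$$\mathrm{Var}\big(\ell_V(k_l)\big)\le Ct^{-2}\log(en/l).$$
The mean of $\ell_V(k_l)$ is $\ell_V(k_n)$, which is bounded by (3) and (11). Consequently,
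$$\mathbb E\|P_\lambda k_l-(k_l)_{\Omega_0}\|_{L^2}^2=\sum_V\frac{\mathbb E\,\ell_V(k_l)^2}{|V|}\le C\lambda^{-2d}t^{-2}\log\frac{en}l .$$

*Step 4.* Choose $\lambda=(l/n)^{1/(4d)}$. Steps 2 and 3 give $\mathbb E\,\mathrm{Var}_{\rho_0}(k_l)\le Ct^{-2}(n/l)^{1-4\gamma}$. The sum in (10) is therefore at most $Ct^{-2}n(m/n)^{4\gamma}=Ct^2n$. Together with (9), this proves the theorem. □

The next theorem identifies the fluctuation. It places no lower bound on the temperature.

**Theorem 2** (First order chaos decomposition)**.** *Under Assumption 1, let $c(x,y)=\frac12|x-y|^2$, let $\eta\in C^1(\mathbb R^{2d})$, and define $f,g$ as in (4). Let $\epsilon_n\ge0$ be any sequence tending to zero.*

*(a) If the targets are nonrandom points of $\Omega_1$ whose empirical distributions converge weakly to $\rho_1$, then*
$$\sqrt n\;\mathbb E\Big|T_n(\eta)-\mathbb ET_n(\eta)-\frac1n\sum_{i=1}^nf(X_i)\Big|\to0 .$$

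*(b) If the targets are an independent i.i.d. sample $Y_1,\dots,Y_n$ from $\rho_1$, then*
$$\sqrt n\;\mathbb E\Big|T_n(\eta)-\mathbb ET_n(\eta)-\frac1n\sum_{i=1}^n[f(X_i)+g(Y_i)]\Big|\to0 .$$
*In particular, $\sqrt n\,(T_n(\eta)-\mathbb ET_n(\eta))\to_d\mathcal N(0,\varsigma^2)$, where $\varsigma^2:=\int f^2\rho_0+\int g^2\rho_1$.*

*Proof.* We may assume $\epsilon_n>0$. Indeed, a zero temperature can be replaced by a positive one so small that $T_n(\eta)$ changes by at most $1/n$ in $L^1$. Constants in this proof may depend on $\eta$.

*Step 1.* Decompose the test function. Let $\mathcal H$ be the Hilbert space of vector fields with squared norm $\int p^\top\Sigma^{-1}p\,\rho_0$. Let $\mathcal J\subset\mathcal H$ consist of the fields $\Sigma j/\rho_0$, where $j$ is smooth, divergence-free and compactly supported in the interior of $\Omega_0$. A field in $\mathcal H$ is integrable. It is orthogonal to $\mathcal J$ exactly when it annihilates all such $j$, that is, when it is a gradient. Hence $\mathcal H=\nabla\mathcal W\oplus\overline{\mathcal J}$.

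The function $\eta(\cdot,\Phi)$ has gradient $\eta_x+\Sigma\eta_y$ and belongs to $\mathcal W$. Write
$$\Sigma\eta_y=\nabla[\eta(\cdot,\Phi)-f]+(\nabla f-\eta_x).$$
The last term lies in $\overline{\mathcal J}$ by (4).

Fix $\delta>0$. By Lemma 6, there is a smooth $h$ such that $f_\delta:=\eta(\cdot,\Phi)-h\circ\Phi$ satisfies $\|f_\delta-f\|_\varphi\le\delta$. We can then choose $j$ as above so that
$$\xi:=\eta_y-\nabla h\circ\Phi-j/\rho_0\qquad\text{satisfies}\qquad\int\xi^\top\Sigma\xi\,\rho_0\le4\delta^2 .$$
Define
$$w(x,y):=\eta(x,y)-h(y)-f_\delta(x),\qquad r(x,y):=\eta(x,y)-h(y)-\frac{j(x)}{\rho_0(x)}\cdot y .$$
The function $w$ is continuous and vanishes on the graph of $\Phi$, while $\nabla_yr=\xi$ on that graph. Lemma 5 gives
$$\mathbb E\langle w_1^2\rangle\to0,\qquad\lim_n\mathcal E_n(r)\le4\delta^2. \tag{12}$$

*Step 2.* Average over a fraction of the sample. Fix $\beta\in(0,1)$ and let $m=\lceil\beta n\rceil$. As a function of $X_1$, the barycenter $\langle y_{\sigma_1}\rangle$ is the gradient of $|X_1|^2/2-F$. Its integral against $j$ is therefore zero. So $\mathbb E_m\langle w_1\rangle$ and $\mathbb E_m\langle r_1\rangle$ differ by a constant. By Lemma 4 and (12),
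$$\|\mathbb E_mT_n(w)-\mathbb E_m\langle w_1\rangle\|_{L^2}=o(n^{-1/2}).$$
Lemma 2, applied to $r$, now gives
$$\limsup_n\,n\,\mathrm{Var}\big(\mathbb E_mT_n(w)\big)\le C\delta^2\log(e/\beta). \tag{13}$$

*Step 3.* Prove (a). Let $R_n:=T_n(\eta)-\frac1n\sum_if(X_i)$. Since $\sum_ih(y_{\sigma_i})$ is nonrandom,
$$R_n=T_n(w)+\frac1n\sum_i(f_\delta-f)(X_i)+\text{constant}.$$
Thus (3) and (13) bound $\mathbb E_mR_n-\mathbb ER_n$. Theorem 1 and the definition of $R_n$ bound $R_n-\mathbb E_mR_n$. Together they give
$$\limsup_n\sqrt n\,\mathbb E|R_n-\mathbb ER_n|\le C\delta\sqrt{\log(e/\beta)}+C\beta^\gamma+\sqrt\beta\,\|f\|_{L^2(\rho_0)} .$$
Let $\delta\to0$ and then $\beta\to0$.

*Step 4.* Prove (b). Part (a) applies conditionally on almost every sequence $(Y_j)$, and Theorem 1 supplies a uniform bound. By dominated convergence,
$$T_n(\eta)-\mathbb E[T_n(\eta)\mid Y]=\frac1n\sum_if(X_i)+o_{L^1}(n^{-1/2}).$$
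Exchanging the two samples gives
$$T_n(\eta)-\mathbb E[T_n(\eta)\mid X]=\frac1n\sum_ig(Y_i)+o_{L^1}(n^{-1/2}).$$
Take the conditional expectation of the second identity given $Y$, and add it to the first. □

*Remark 1.* For $\eta=c$, the functions $f$ and $g$ are the centered Kantorovich potentials. Theorem 2 then describes the Schrödinger bridge statistic of [20] at vanishing temperature, and it agrees with [11] at $\epsilon=0$. If also $\rho_0=\rho_1$, then $\varsigma=0$.

At zero temperature, the centering $\mathbb ET_n(\eta)$ is an integral against the expected batch plan studied in [3]. We next compare it with the population value $\theta:=\int\eta(x,\Phi(x))\rho_0(x)dx$.

**Theorem 3** (Centering)**.** *In the setting of Theorem 2(b), suppose that $\eta$ and the two boundaries are $C^\infty$, that each $\rho_i$ is $C^\infty$ on $\Omega_i$, and that $\Phi$ is a $C^\infty$ diffeomorphism up to the boundary. Then, for $0\le\epsilon\le1/2$,*
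$$|\mathbb ET_n(\eta)-\theta|\le C\Big[\Big(\frac{\log n}n\Big)^{2/\max(d,3)}+\epsilon\log\frac1\epsilon\Big],$$
*where $C$ depends on $\rho_0,\rho_1,\eta$, and the last term is zero at $\epsilon=0$. If $d\le3$ and $\epsilon_n\log(1/\epsilon_n)=o(n^{-1/2})$, then $\sqrt n\,(T_n(\eta)-\theta)\to_d\mathcal N(0,\varsigma^2)$.*

The condition on $\Phi$ follows from the other conditions when both bodies are uniformly convex [6].

*Proof.* It suffices to treat $\epsilon>0$. Problem (4) is now a smooth, uniformly elliptic conormal problem, so $f$ is smooth. Its Euler–Lagrange equation says that $j:=\rho_0\Sigma^{-1}(\nabla f-\eta_x)$ annihilates every gradient on $\Omega_0$.

Put $h:=[\eta(\cdot,\Phi)-f]\circ\Phi^{-1}$. Taylor expansion in $y$ gives
$$\eta(x,y)=f(x)+h(y)+\frac{j(x)}{\rho_0(x)}\cdot(y-\Phi(x))+O(|y-\Phi(x)|^2).$$
The first two terms contribute $\theta$ to $\mathbb ET_n(\eta)$. The third contributes zero, since $\langle y_{\sigma_1}\rangle-\Phi(X_1)$ is a gradient in $X_1$. As $D(x,y)\asymp|y-\Phi(x)|^2$, the bias is at most $C\,\mathbb ET_n(D)$.

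Inequality (14) of the Appendix, with $\lambda=\sqrt\epsilon$, bounds this by $C\,\mathbb EW_2^2+C\epsilon\log(1/\epsilon)$. Here $W_2$ is the distance between the empirical laws of $(\Phi(X_i))$ and $(Y_i)$, which are both samples from $\rho_1$. By [15, Theorem 1.1], outside an event of probability $O(1/n)$, each empirical law is within $W_\infty$ distance $C(\log n/n)^{1/\max(d,3)}$ of $\rho_1$. For $d=1$, the same bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality. □

*Remark 2.* The restriction $d\le3$ cannot be removed. For $\rho_0=\rho_1$ and $\eta=c$, we have $\theta=\varsigma=0$, while nearest-neighbor distances force $\mathbb ET_n(c)\ge n^{-2/d}/C$. We do not prove a limit law for nonconvex or unbounded supports, or for other costs.

## 5 Two-sample testing with Schrödinger ranks

Suppose that $(X_i,L_i)$ are i.i.d., where $L_i\in\{0,1\}$ records which sample $X_i$ belongs to. Let $\rho_0$ be the pooled density and let $p(x):=\mathbb P(L_1=1\mid X_1=x)$. The two samples are homogeneous exactly when $p$ is constant.

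Fix targets as in Theorem 2(a) for a reference density $\rho_1$. Draw $\sigma\sim q_\epsilon$ without looking at the labels, and call $y_{\sigma_i}$ the rank of $X_i$. At $\epsilon=0$, this is the construction of transport ranks in [10, 19]. For a score $J$ with $\int J\rho_1=0$, define
$$U_n:=\frac1n\sum_{i=1}^nL_i\,[J(y_{\sigma_i})-\bar J_n],\qquad\bar J_n:=\frac1n\sum_{j=1}^nJ(y_j).$$
Under homogeneity, $\sigma$ is uniform and independent of the labels. The test based on $U_n$ is thus distribution-free, given the sample sizes, at every temperature. Theorem 2 gives its fluctuations under fixed alternatives, as Chernoff and Savage [8] did for univariate ranks.

**Corollary 1.** *In the setting of Theorem 2(a), let $p,J\in C^1(\mathbb R^d)$, and let $f$ correspond to $\eta(x,y)=p(x)J(y)$. Then*
$$\sqrt n\,(U_n-\mathbb EU_n)\to_d\mathcal N\Big(0,\int\big[p(1-p)\,(J\circ\Phi)^2+f^2\big]\rho_0\Big).$$

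*Proof.* Write
$$U_n=\frac1n\sum_i(L_i-p(X_i))[J(y_{\sigma_i})-\bar J_n]+\frac1n\sum_i\eta_i-\frac{\bar J_n}n\sum_ip(X_i).$$
Given $(X,\sigma)$, the variables $L_i-p(X_i)$ are independent and centered. By Lemma 5(i) and $\bar J_n\to0$, replacing the bracket by $J(\Phi(X_i))$ changes the first term by $o_{L^2}(n^{-1/2})$. By (5) and (7), the second term is $T_n(\eta)+O_{L^2}(\sqrt{\epsilon_n/n})$. The third term has variance $o(1/n)$. Theorem 2(a) and the classical central limit theorem finish the proof. □

## A Appendix

The first lemma shows that one fixed projection approximates functions of bounded $\|\cdot\|_\psi$ norm, however irregular the Hessian of $\psi$ is.

**Lemma 3.** *Under Assumption 2, let $\psi\in C^2(\Omega_0)$ satisfy $\nabla^2\psi\succ0$ and $|\nabla\psi|\le C$. With $P_\lambda$ as in the proof of Theorem 1, every $k\in C^1(\Omega_0)$ satisfies*
$$\|k-P_\lambda k\|_{L^2}^2\le C\lambda^{1/(d+1)^2}\|k\|_\psi^2 .$$

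*Proof.* Put $\tau:=\lambda^{1/(d+1)^2}$, and assume $k_{\Omega_0}=0$. Take the tangent planes of $\psi$ at a $\tau$-net of $\Omega_0$ with $N\le C\tau^{-d}$ points. Their maximum is within $C\tau$ of $\psi$. Delete, one at a time, any plane that nowhere on $\Omega_0$ exceeds the maximum of the other surviving planes by more than $\tau/N$. This lowers the maximum by at most $\tau$ in total.

Each surviving plane is the largest on a convex region. That region contains the intersection of $\Omega_0$ with a ball of radius $\tau/(CN)$ centered in $\Omega_0$, so its volume is at least $\tau^{d(d+1)}/C$. Let $\Pi$ take averages over these regions. Applying (2) on each region, and then on $\Omega_0$, gives
$$\|k-\Pi k\|_{L^2}^2\le C\tau\|k\|_\psi^2,\qquad\|\Pi k\|_\infty^2\le C\tau^{-d(d+1)}\|k\|_\psi^2 .$$
The function $(I-P_\lambda)\Pi k$ vanishes except within distance $2\lambda$ of the boundaries of the regions. By convexity, that set has volume at most $CN\lambda$. Since $I-P_\lambda$ is a contraction in $L^2$,
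$$\|k-P_\lambda k\|_{L^2}^2\le C\big(\tau+\lambda\tau^{-d(d+2)}\big)\|k\|_\psi^2\le C\tau\|k\|_\psi^2 .\qquad\square$$

**Lemma 4.** *For nonrandom targets, a nonrandom observable $w$, and $\sqrt n\le m\le n$,*
$$\|\mathbb E_m(T_n(w)-\langle w_1\rangle)\|_{L^2}^2\le\frac2m\,\mathbb E\big[\langle w_1\rangle^2\big].$$

*Proof.* Let $\zeta_{i,A}$ be the Hoeffding component of $\zeta_i:=\langle w_i\rangle$ indexed by $A\subset\{1,\dots,n\}$. By symmetry, $\zeta_{i,A}$ is the same function for all $i\notin A$. For $|A|=k$, write $a_k$ for its squared norm when $i\in A$, and $b_k$ when $i\notin A$. Then
$$\mathbb E\zeta_1^2=\sum_k\Big[\binom{n-1}{k-1}a_k+\binom{n-1}kb_k\Big].$$

The operator $\mathbb E_m$ keeps only the sets $A\subset\{m+1,\dots,n\}$. For such a set, the component of $T_n(w)-\zeta_1$ is $\frac1n\sum_{i\in A}(\zeta_{i,A}-\zeta_{1,A})$. Its squared norm is at most $2k^2n^{-2}(a_k+b_k)$. There are at most $\binom nke^{-km/n}$ such sets of size $k$, and $k\le n-m$. Finally,
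$$\binom nk=\frac nk\binom{n-1}{k-1}\le\frac nm\binom{n-1}k,\qquad\frac kne^{-km/n}\le\frac1m,\qquad\frac{k^2}{nm}e^{-km/n}\le\frac n{m^3}\le\frac1m .$$
Summing over $k\ge1$ gives the claim. □

**Lemma 5.** *Consider the setting of Theorem 2(a).*

*(i) If $w$ is continuous and vanishes on the graph of $\Phi$, then $\mathbb E\langle w_1^2\rangle\to0$.*

*(ii) Suppose $\epsilon_n>0$. Let $r(x,y)=r_0(x,y)-a(x)\cdot y$, where $r_0\in C^1$ and $a$ is bounded and continuous almost everywhere. Then $\mathcal E_n(r)\to\int\xi^\top\Sigma\xi\,\rho_0$, where $\xi(x):=\nabla_yr(x,\Phi(x))$.*

*Proof.* The costs $c$ and $D$ define the same Gibbs law. That law minimizes the mean total cost minus $\epsilon$ times the Shannon entropy [20, Lemma 1]. Split $\Omega_1$ into $N\le C\lambda^{-d}$ sets of diameter at most $\lambda\le1$. As a competitor, start from any permutation $\sigma^0$ and shuffle the targets uniformly within each set. The competitor has entropy at least $\log n!-n\log N$, while every law on $\mathcal S_n$ has entropy at most $\log n!$. Hence
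$$T_n(D)\le\frac1n\sum_i\ \sup_{y\in\Omega_1:\,|y-y_{\sigma_i^0}|\le\lambda}D(X_i,y)+\epsilon\log N. \tag{14}$$
We have $D(x,y)\le C|y-\Phi(x)|$, and the empirical laws of $(\Phi(X_i))$ and $(y_j)$ have the same limit. So $\mathbb ET_n(D)\to0$, and (i) follows by compactness.

For (ii), let $\varphi_n(x):=|x|^2/2-F(x,X_2,\dots,X_n)$. Given $X_1=x$, the law of $y_{\sigma_1}$ has the form
$$\nu_x(dy)=e^{(x\cdot y-\varphi_n(x))/\epsilon_n}\,\nu(dy),$$
where $\nu$ does not depend on $x$. Its mean is $\nabla\varphi_n(x)$ and its covariance is $\epsilon_n\nabla^2\varphi_n(x)$. In particular, $\int_{\Omega_0}\mathrm{tr}\,\nabla^2\varphi_n\le C$. By (i), $\mathbb E\int|\nabla\varphi_n-\Phi|\to0$. The functions $\varphi_n$ are uniformly Lipschitz, so $\mathrm{osc}_{\Omega_0}(\varphi_n-\varphi)\to0$ in probability.

Fix $\delta>0$, and choose $\kappa>0$ so that $D(x,y)\ge3\kappa$ whenever $|y-\Phi(x)|\ge\delta/2$. Cover $\Omega_1$ by finitely many balls with centers $\Phi(x')$ and radius $\min(\delta/2,\kappa/\mathrm{diam}\,\Omega_0)$. Suppose the oscillation above is at most $\kappa$. If $y$ belongs to such a ball and $|y-\Phi(x)|>\delta$, then
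$$\epsilon_n\log\frac{d\nu_x}{d\nu_{x'}}(y)\le-D(x,\Phi(x'))+2\kappa\le-\kappa .$$
Therefore, with probability tending to one,
$$\sup_{x\in\Omega_0}\nu_x\big(|y-\Phi(x)|>\delta\big)\le C_\delta\,e^{-\kappa/\epsilon_n}. \tag{15}$$

It follows that $\mathbb E\nabla\varphi_n\to\Phi$ uniformly on $\Omega_0$. By the divergence theorem, the positive semidefinite measures $\mathbb E\nabla^2\varphi_n\,dx$ converge weakly on $\Omega_0$ to $\Sigma\,dx$. The limit is absolutely continuous, so the convergence extends to bounded integrands that are continuous almost everywhere. Thus $\mathcal E_n(\xi(x)\cdot y)\to\int\xi^\top\Sigma\xi\,\rho_0$.

It remains to treat $\tilde r:=r-\xi(x)\cdot y$. On $B(\Phi(x),\delta)$, its Lipschitz constant in $y$ is at most some $\omega(\delta)$, uniformly in $x$, with $\omega(\delta)\to0$. Write the variance as half the mean squared difference of two independent draws. On the event (15), this gives
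$$\epsilon_n^{-1}\mathrm{Var}_{\nu_x}\big(\tilde r(x,\cdot)\big)\le\omega(\delta)^2\,\mathrm{tr}\,\nabla^2\varphi_n(x)+C_{\delta,r}\,\epsilon_n^{-1}e^{-\kappa/\epsilon_n}.$$
Outside that event, the left side is at most $C_r\,\mathrm{tr}\,\nabla^2\varphi_n(x)$. Integrate in $x$, take expectations, and let $n\to\infty$ and then $\delta\to0$. We obtain $\mathcal E_n(\tilde r)\to0$. Since $\mathcal E_n^{1/2}$ is a seminorm, (ii) follows. □

The last lemma is what removes smoothness assumptions from Theorem 2. We average over soft versions of the sections of $\varphi$. The use of sections in place of balls for the linearized equation goes back to [7].

**Lemma 6.** *Under Assumption 1, the functions $h\circ\Phi$ with $h\in C^\infty(\mathbb R^d)$ are dense in $\mathcal W$.*

*Proof.* For $\tau>0$, set
$$Z_\tau(y):=\int_{\Omega_0}e^{-D(x,y)/\tau}dx,\qquad Z_\tau^*(x):=\int_{\Omega_1}e^{-D(x,y)/\tau}dy,\qquad\pi_y(x):=\frac{e^{-D(x,y)/\tau}}{Z_\tau(y)} .$$
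We use two elementary facts. First, the change of variables $y=\Phi(x)$ alters Lebesgue integrals of nonnegative functions by a factor between $M^{-2}$ and $M^2$. Second, for $z\in\Omega_0$ and continuous nonnegative $B\in W^{1,1}(\Omega_0)$, convexity of $\Omega_0$ and the divergence theorem give
$$-\int_{\Omega_0}(x-z)\cdot\nabla B(x)\,dx\le d\int_{\Omega_0}B. \tag{16}$$

*Step 1.* Compare the two normalizations. The function $D(\cdot,y)$ is convex and has a zero in $\Omega_0$. Contracting towards that zero shows that $Z_\tau\le Z_{\kappa\tau}\le\kappa^dZ_\tau$ for $\kappa\ge1$. The same doubling bound holds for $Z^*$. Next,
$$D(x,\Phi(z))=D(x,y)-D(z,y)+(z-x)\cdot\nabla_zD(z,y).$$
Integrating against $\pi_y(z)dz$ and using (16), we get $\int D(x,\Phi(z))\pi_y(z)dz\le D(x,y)+d\tau$. Since $Z_\tau(y)\pi_y\le1$, Jensen's inequality yields
$$Z_\tau^*(x)\ge M^{-2}\int_{\Omega_0}e^{-D(x,\Phi(z))/\tau}dz\ge M^{-2}Z_\tau(y)\,e^{-d-D(x,y)/\tau}.$$
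Exchange the marginals, apply the result at $\tau+D(x,y)$ in place of $\tau$, and use doubling. This gives $Z_\tau^*(x)\le C(1+D(x,y)/\tau)^dZ_\tau(y)$, and hence
$$\pi_y(x)\le C\,e^{-D(x,y)/(2\tau)}/Z_\tau^*(x). \tag{17}$$

*Step 2.* Smooth a function $u\in\mathcal W$. Let $h_\tau(y):=\int u\,\pi_y$. Because $\pi_y(x)\propto e^{(x\cdot y-\varphi(x))/\tau}$, this function extends smoothly to $\mathbb R^d$, and $\nabla h_\tau(y)=\tau^{-1}\mathrm{Cov}_{\pi_y}(u,\mathrm{id})$. Write $e_u:=\nabla u^\top\Sigma^{-1}\nabla u$. By Cauchy–Schwarz and (1),
$$\nabla h_\tau(y)^\top\Sigma(x)\nabla h_\tau(y)\le\frac1\tau\Big(\int e_u\,\pi_y\Big)\int(x-z)^\top\Sigma(x)(x-z)\,\pi_y(z)\,dz .$$
Set $y=\Phi(x)$ and integrate in $x$. We obtain $\|h_\tau\circ\Phi\|_\varphi^2\le M\int e_u(x')\Lambda(x')dx'$, where
$$\Lambda(x'):=\frac1\tau\iint\pi_{\Phi(x)}(x')\,\pi_{\Phi(x)}(z)\,(x-z)^\top\Sigma(x)(x-z)\,dx\,dz .$$

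*Step 3.* Show that $\Lambda\le C$. Let $\bar z:=(x'+z)/2$. For every $y\in\Omega_1$,
$$D(x',y)+D(z,y)=2D(\bar z,y)+D(x',\Phi(\bar z))+D(z,\Phi(\bar z))\ge D(x',\Phi(\bar z)).$$
By (17), it follows that
$$\pi_{\Phi(x)}(x')\,\pi_{\Phi(x)}(z)\le C\,\frac{e^{-D(x',\Phi(\bar z))/(4\tau)}}{Z_\tau^*(x')}\cdot\frac{e^{-D(z,\Phi(x))/(4\tau)}}{Z_\tau^*(z)} .$$
The function $x\mapsto D(z,\Phi(x))$ has weak gradient $\Sigma(x)(x-z)$. So (16) and doubling give
$$\frac1\tau\int e^{-D(z,\Phi(x))/(4\tau)}(x-z)^\top\Sigma(x)(x-z)\,dx\le4d\int e^{-D(z,\Phi(x))/(4\tau)}dx\le CZ_\tau^*(z).$$
In the remaining integral, change variables from $z$ to $\bar z$. Doubling then gives $\int e^{-D(x',\Phi(\bar z))/(4\tau)}dz\le CZ_\tau^*(x')$. Thus $\Lambda\le C$, and $\|h_\tau\circ\Phi\|_\varphi\le C\|u\|_\varphi$ uniformly in $\tau$.

*Step 4.* Let $\tau\to0$. By (17) and doubling, $\int\pi_{\Phi(x)}(x')dx\le C$. The operators $u\mapsto h_\tau\circ\Phi$ are therefore uniformly bounded on $L^1$. They converge to the identity on continuous functions, since $\pi_{\Phi(x)}$ concentrates at $x$. Hence $h_\tau\circ\Phi\to u$ in $L^1$ for every $u\in\mathcal W$. By Step 3, the convergence also holds weakly in $\mathcal W$. A weakly dense linear subspace of a Hilbert space is dense. □
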